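# Asymmetric simultaneous diagonalization: the symmetric dilation loses only a constant factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of rectangular matrices can be simultaneously diagonalized by applying a symmetric method to their dilations. This reduction is exact for noiseless data. We show that under noise it is a strict relaxation, and we bound its loss. With orthogonal factors, every fit of the dilations can be rounded to a fit of the original matrices, of half the rank, whose residual is larger by at most an absolute constant factor. The constant does not depend on the dimensions, the rank, the number of matrices, the noise level, or any spectral gap. With non-orthogonal factors, the loss is polynomial in the condition number, and it must grow with that number.

## 1 Introduction

Let $M_1,\dots,M_L\in\mathbb R^{d_1\times d_2}$ be matrices that we wish to fit by a model

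$$M_l\approx U\Lambda_lV^T, \tag{1}$$

in which $U$ and $V$ are shared and each $\Lambda_l$ is diagonal. This problem appears in source separation and tensor factorization. For orthogonal factors it is called the joint SVD.

Kuleshov, Chaganty and Liang [11] reduce (1) to the symmetric case by forming the *dilations*

$$N_l=\begin{bmatrix}0&M_l^T\\ M_l&0\end{bmatrix}.$$

If (1) holds exactly, then

$$N_l=\frac12\begin{bmatrix}V&V\\U&-U\end{bmatrix}\begin{bmatrix}\Lambda_l&0\\0&-\Lambda_l\end{bmatrix}\begin{bmatrix}V&V\\U&-U\end{bmatrix}^T. \tag{2}$$

A symmetric solver, however, is not required to return factors that are paired as in (2), and on noisy data it can do better with unpaired ones. How much better can it do? Could the dilations be nearly jointly diagonalizable while the $M_l$ are comparatively far from every model (1)?

Here, we show that for orthogonal factors the two optimal residuals always agree up to an absolute constant (Theorem 1). The proof rounds an arbitrary symmetric fit. Any residual guarantee for a symmetric method therefore transfers to the asymmetric setting, at full or low rank. We then extend the bound to non-orthogonal factors (Theorem 2). Finally, a small example shows that some loss is unavoidable in both settings.

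## 2 Background

### 2.1 Notation

We write $M=(M_l)_{l=1}^L$ for a family of matrices. Products with a single matrix are taken termwise, and $\|M\|_F^2=\sum_l\|M_l\|_F^2$. The spectral norm is $\|\cdot\|$, and $a\lesssim b$ means that $a\le Cb$ for an absolute constant $C$. The *weight vectors* of a diagonal family $D$ are $\lambda_i=((D_l)_{ii})_{l=1}^L\in\mathbb R^L$.

Let $n=d_1+d_2$. The two orthogonal problems are

$$f_r=\min\|N-WDW^T\|_F^2,\qquad g_k=\min\|M-U\Lambda V^T\|_F^2,$$

where $D,\Lambda$ are diagonal families, $W$ has $r$ orthonormal columns, and $U,V$ each have $k$ orthonormal columns. In particular, $f_n$ is the minimum of the off-diagonal objective used by the Jacobi method [4]. Identity (2) gives $f_{2k}\le 2g_k$.

The dilations are exactly the symmetric matrices that anticommute with $\Gamma=\operatorname{diag}(-I_{d_2},I_{d_1})$.

We will often use the following standard fact. If $A,B$ are normal and $h$ is Lipschitz on the union of their spectra, then

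$$\|h(A)X-Xh(B)\|_F\le \operatorname{Lip}(h)\,\|AX-XB\|_F. \tag{3}$$

It holds entry by entry once $X$ is written in eigenbases of $A$ and $B$.

### 2.2 Previous work

Maehara and Murota [14] give the structure theory of the exact simultaneous SVD. Algorithms for the least-squares problem appear in [5,12,15]. To our knowledge, its optimal value has not been compared with that of the dilated problem.

The noise analysis in [11] rests on the first-order bounds of Cardoso [3] and Afsari [1]. These concern vanishing noise and separated weight vectors. Afsari's bound also degenerates for collinear weight vectors, which (2) always produces. He and Kressner [8] give gap-free residual bounds for a randomized symmetric method, with constants that grow with the dimension. Dimension-free bounds in terms of commutators, such as those of Bansil and Kachkovskiy [2], involve fractional powers of the error.

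The closest result is Herrera's symmetry bootstrap [9, Corollary 1.11]. Suppose that three Hermitian contractions anticommute with a unitary and lie within $\epsilon$ of a commuting triple in spectral norm. Herrera finds a commuting triple with the same antisymmetry at distance $O(\epsilon^{1/4})$. Theorem 1 gives a statement of this kind in Frobenius norm, with a linear rate and for any number of matrices. Since the norms differ, neither result implies the other. The idea of treating one half of the spectrum as the mirror image of the other is present in [9].

De la Salle [6] orthogonalizes almost projective measurements with a linear, dimension-free error. Our Lemma 5 is in the same spirit, but it charges an error according to the distance between the two outcomes involved.

The proof also borrows random hyperplanes from Goemans and Williamson [7], and the conditioning rule for determinantal measures from [10,13]. Smoothing by an entrywise product and dilating a contraction to a projection are standard devices in work on almost commuting matrices.

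## 3 Rounding a symmetric fit

In this section, we convert a fit of $N$ with $r$ factors into a fit of $M$ with

$$k=\min(\lfloor r/2\rfloor,d_1,d_2)$$

factors. We treat orthogonal factors first and then reduce the non-orthogonal case to them.

### 3.1 Orthogonal setting

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $W\in\mathbb R^{n\times r}$ have orthonormal columns, let $D$ be a diagonal family, and put $\epsilon=\|N-WDW^T\|_F$. Then there are $U,V$ with $k$ orthonormal columns and a diagonal family $\Lambda$ such that*

$$\|M-U\Lambda V^T\|_F\le C\epsilon .$$

*Consequently, $f_r\le 2g_k\le 2C^2f_r$.*

For example, let $M$ be an orthogonal model of rank $k$ plus arbitrary noise $R$. Suppose that a symmetric solver returns $2k$ factors with residual at most $\beta\sqrt{f_{2k}}$. Then the rounded fit has residual at most $\sqrt2\,C\beta\|R\|_F$.

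Most of the work is contained in the following lemma.

**Lemma 1.** *Let $D$ be a diagonal family. Let $P$ and $Q=I-P$ be orthogonal projections with $d=\operatorname{rank}P\le\operatorname{rank}Q$. Put $J=P-Q$ and $\delta=\|JD+DJ\|_F$. Then there are $U,V$ with $d$ orthonormal columns, lying in the ranges of $P$ and $Q$ respectively, and a diagonal family $\Lambda$ such that*

$$\|DU-V\Lambda\|_F\lesssim\delta .$$

*Proof.* The proof is given in Appendix A. ∎

*Proof of Theorem 1.* After transposing if necessary, assume that $d_1\le d_2$. Complete $W$ to an orthogonal matrix, pad $D$ with zeros, and set $J=W^T\Gamma W$. Since $J$ anticommutes with $W^TNW$, we have $\delta\le2\epsilon$.

Let $U_0,V_0,\Lambda$ be given by Lemma 1. Then $WU_0=\binom{0}{U}$ and $WV_0=\binom{V}{0}$, where $U$ is square orthogonal and $V$ has orthonormal columns. Hence

$$\epsilon':=\|M-U\Lambda V^T\|_F=\|M^TU-V\Lambda\|_F=\|W^TNWU_0-V_0\Lambda\|_F\lesssim\epsilon .$$

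It remains to reduce the rank. Order the weight vectors of $\Lambda$ so that $|\nu_1|\ge|\nu_2|\ge\cdots$, and let $N'$ be the dilation of $U\Lambda V^T$. The singular values of the concatenation $[N_1'\ \cdots\ N_L']$ are the $|\nu_a|$, each taken twice, followed by zeros. This matrix lies within $\epsilon+\sqrt2\epsilon'$ of the concatenation of the $WD_lW^T$, which has rank at most $r$. The Eckart–Young theorem gives

$$\sum_{a>k}|\nu_a|^2\le(\epsilon+\sqrt2\epsilon')^2 .$$

Discarding these factors therefore adds $O(\epsilon)$ to the residual. Finally, $f_r\le f_{2k}\le 2g_k$ by (2). ∎

### 3.2 Non-orthogonal setting

For non-orthogonal factors, we fix the scale of each column by requiring its weight vector to have unit length. The condition number below thus accounts for both the angles and the relative sizes of the components.

**Theorem 2.** *Let $D$ be a diagonal family with unit weight vectors. Let $W\in\mathbb R^{n\times r}$ have full column rank and condition number at most $\tau$, and put $\epsilon=\|N-WDW^T\|_F$. Then there are $U,V$ with $k$ columns and condition numbers at most $\tau^2$, and a diagonal family $\Lambda$, such that*

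$$\|M-U\Lambda V^T\|_F\le 2C\tau^7\epsilon .$$

*Proof.* We find a block-diagonal congruence after which Theorem 1 applies. Rescale $M$ and $W$ so that the singular values of $W$ lie in $[1,\tau]$. Let $\bar W=[W\ \ W_\perp]$, where the columns of $W_\perp$ are an orthonormal basis of the orthogonal complement of the range of $W$. Pad $D$ with zeros and put

$$\tilde N=\bar W^{-1}N\bar W^{-T},\qquad J=\bar W^{-1}\Gamma\bar W .$$

Then $\|\tilde N-D\|_F\le\epsilon$, $J^2=I$, $\|J\|\le\tau$, and $J\tilde N+\tilde NJ^T=0$. Hence $\|JD+DJ^T\|_F\le2\tau\epsilon$.

The same bound holds for $J^TD+DJ$. Indeed, the $(i,j)$ entries of the two families are

$$J_{ij}\lambda_j+J_{ji}\lambda_i\qquad\text{and}\qquad J_{ji}\lambda_j+J_{ij}\lambda_i .$$

These have equal length for $i,j\le r$ and vanish for $i,j>r$. The remaining entries contribute $2\|J_{21}\|_F^2$ and $2\|J_{12}\|_F^2$ to the respective squared norms, where $J_{21},J_{12}$ denote the off-diagonal blocks of $J$. Since $J_{12}=(W^TW)^{-1}J_{21}^T$, the second contribution is no larger than the first.

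Let $H=J^TJ$. Its spectrum lies in $[\tau^{-2},\tau^2]$, and $H^{-1}=JJ^T$. The family

$$HD-DH^{-1}=J^T(JD+DJ^T)-(J^TD+DJ)J^T$$

has Frobenius norm at most $4\tau^2\epsilon$. Put $T=H^{1/4}$. By (3), $\|TD-DT^{-1}\|_F\le\tau^{7/2}\epsilon$. Since $\|T\|\le\tau^{1/2}$, we obtain

$$\|T\tilde NT-D\|_F\le\tau\epsilon+\tau^4\epsilon\le2\tau^4\epsilon .$$

From $JHJ=H^{-1}$ we get $JTJ=T^{-1}$. Thus the involution $TJT^{-1}=H^{1/2}J$ is orthogonal, and hence symmetric. It is similar to $\Gamma$, so it equals $O^T\Gamma O$ for some orthogonal $O$.

The matrix $Z=\bar WT^{-1}O^T$ now commutes with $\Gamma$, so $Z=\operatorname{diag}(Z_2,Z_1)$. Its singular values lie in $[\tau^{-1/2},\tau^{3/2}]$. The dilation of $Z_1^{-1}MZ_2^{-T}$ is

$$Z^{-1}NZ^{-T}=OT\tilde NTO^T,$$

which lies within $2\tau^4\epsilon$ of $ODO^T$. Apply Theorem 1 to this fit, and multiply the resulting factors by $Z_1$ and $Z_2$. The residual grows by a factor of at most $\tau^3$. ∎

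## 4 The reduction is not exact

One pair of matrices gives lower bounds in both settings.

**Proposition 1.** *Let $M_1=(1\ \ 0)$ and $M_2=(0\ \ 1)$. Every model (1) with one factor has squared residual at least $1$. For every $\tau\ge1$, the dilations have a fit with $r=3$, unit weight vectors, condition number $\tau$, and squared residual $4/(1+2\tau^2)$.*

*Proof.* Stacking $M_1$ and $M_2$ gives $I_2$, whereas stacking a one-factor model gives a matrix of rank at most one. This proves the first claim.

For $j=1,2,3$, let $\lambda_j=(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3)$. Let $W$ have columns $\sqrt{2y/3}\,(\lambda_j,t)^T$, where $t=\tau/\sqrt2$ and $y>0$. Then $WW^T=y\operatorname{diag}(1,1,\tau^2)$, and

$$WD_1W^T=y\begin{bmatrix}\frac12&0&t\\0&-\frac12&0\\t&0&0\end{bmatrix},\qquad WD_2W^T=y\begin{bmatrix}0&-\frac12&0\\-\frac12&0&t\\0&t&0\end{bmatrix}.$$

The squared residual is $4(1-ty)^2+y^2$. At $y=4t/(1+4t^2)$ it equals $4/(1+2\tau^2)$. ∎

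Taking $\tau=1$ gives $f_3\le 4/3<2=2g_1$, so no optimal symmetric fit has the paired form (2). For large $\tau$, the example shows that the loss in Theorem 2 must grow at least linearly in $\tau$. We do not determine the best exponent. Nor do we determine the best constant in Theorem 1, for which our proof gives a large value.

## A Proof of the rounding lemma

### A.1 Notation

The least residual in Lemma 1 is attained and depends continuously on $D$. We may therefore assume that $\delta>0$ and that all weight vectors are nonzero. In terms of these vectors,

$$\delta^2=\sum_{i,j}J_{ij}^2\,|\lambda_i+\lambda_j|^2. \tag{4}$$

We call the indices *sites*. We will sometimes duplicate sites, and a copy inherits the weight vector of its original. Put

$$\rho_i=|\lambda_i|,\qquad \rho=\operatorname{diag}(\rho_i),\qquad w_{ij}=\rho_i^2+\rho_j^2,\qquad \kappa_{ij}=\frac{2\langle\lambda_i,\lambda_j\rangle}{w_{ij}} .$$

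Since $1/w_{ij}=\int_0^\infty e^{-s\rho_i^2}e^{-s\rho_j^2}\,ds$, the matrix $\kappa$ is positive semidefinite with unit diagonal. By Schur's theorems, its entrywise powers are positive semidefinite, and entrywise multiplication by $\kappa$ does not increase the spectral norm.

Let $\varphi$ map sites to a Euclidean space. For a possibly rectangular matrix $X$ indexed by sites, define

$$\|X\|_\varphi^2=\sum_{i,j}X_{ij}^2|\varphi_i-\varphi_j|^2 .$$

If we regard the coordinates of $\varphi$ as a diagonal family, this is $\|[\varphi,X]\|_F^2$, where $[\varphi,X]=\varphi X-X\varphi$. The product rule and (3) give

$$\|XY\|_\varphi\le\|X\|_\varphi\|Y\|+\|X\|\,\|Y\|_\varphi,\qquad \|h(X)\|_\varphi\le\operatorname{Lip}(h)\|X\|_\varphi\quad(X\text{ normal}). \tag{5}$$

For an integer $m\ge1$, choose vectors $\varphi_i$ with Gram matrix $\langle\lambda_i,\lambda_j\rangle\kappa_{ij}^{2m-1}$, and write $\|\cdot\|_{(m)}$ for the resulting seminorm. Write $\|\cdot\|_{(\infty)}$ for the choice $\varphi_i=\rho_ie_i$. In both cases $|\varphi_i|=\rho_i$, and the squared distances are

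$$\omega^{(m)}_{ij}=w_{ij}(1-\kappa_{ij}^{2m}),\qquad \omega^{(\infty)}_{ij}=w_{ij}\mathbf 1_{i\ne j}.$$

They satisfy

$$(\rho_i-\rho_j)^2\le\omega^{(1)}_{ij}\le\omega^{(m)}_{ij}\le\min\big(m\omega^{(1)}_{ij},\,\omega^{(\infty)}_{ij}\big),\qquad \omega^{(1)}_{ij}\le2|\lambda_i+\lambda_j|^2. \tag{6}$$

The last inequality uses $w_{ij}(1+\kappa_{ij})=|\lambda_i+\lambda_j|^2$.

All projections below are orthogonal. For a projection $P$ and a symmetric matrix $X$,

$$\|P\|_{(\infty)}^2=2\sum_i\rho_i^2P_{ii}(1-P_{ii}),\qquad \|X\|_{(\infty)}\le\sqrt2\,\|\rho X\|_F. \tag{7}$$

### A.2 Outline

The quantity $\omega^{(1)}_{ij}$ is comparable to the squared distance between $\lambda_i$ and $\{\lambda_j,-\lambda_j\}$. Our main task is to find an orthonormal basis $U$ of the range of $P$, with columns indexed by copies of sites, such that $\|U\|_{(1)}\lesssim\delta$. On average, each basis vector is then concentrated near one pair $\pm\lambda$. There are three steps.

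1. Equations (4) and (6) give $\|P\|_{(m)}\lesssim m^{1/2}\delta$. A rotation defined by a random hyperplane improves this to $m^{1/3}\delta$.
2. Random plane rotations move $P$ towards a diagonal projection, one scale $m$ at a time. The improved exponent makes the costs of the scales summable, and we obtain $U$.
3. A polar decomposition produces $V$.

### A.3 Splitting the weight vectors by a hyperplane

By (4), $J$ mostly links nearly opposite weight vectors. A random hyperplane through the origin rarely leaves two such vectors on the same side. Our first lemma exploits this.

**Lemma 2 (Hyperplane rotation).** *In the setting of Lemma 1, there is an orthogonal $R$ such that $\|R\|_{(1)}\lesssim\delta$ and $\|RPR^T\|_{(m)}\lesssim m^{1/3}\delta$ for all $m\in\{1,2,4,\dots\}$.*

*Proof.* Let $g\in\mathbb R^L$ be a standard Gaussian vector, and let $S=\operatorname{diag}(\operatorname{sign}\langle g,\lambda_i\rangle)$. Put

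$$K=\tfrac12(JS+SJ),\qquad A=\tfrac12(JS-SJ),\qquad R=e^{-\pi A/4}.$$

The matrix $A$ is skew-symmetric, so $R$ is orthogonal. By (4)–(6), $\|R\|_{(1)}\le\frac\pi4\|J\|_{(1)}\lesssim\delta$.

Direct multiplication gives $A^2=K^2-I$ and $AJ=-JA=KJ-S$. Therefore

$$RJR^T=e^{-\pi A/2}J=a(K)S+b(K)J,$$

where

$$a(x)=\frac{\sin(\frac\pi2\sqrt{1-x^2})}{\sqrt{1-x^2}},\qquad b(x)=\cos\big(\tfrac\pi2\sqrt{1-x^2}\big)-x\,a(x).$$

Both functions are entire and $b(0)=0$. On $[-1,1]$ they are thus Lipschitz, and $|b(x)|\lesssim|x|$.

Fix $m$, let $\varphi$ be the corresponding diagonal family, and put $H=[\varphi,J]$. Since $S$ commutes with $\varphi$, we get

$$\|RJR^T\|_{(m)}\lesssim\|K\|_{(m)}+\|KH\|_F. \tag{8}$$

We show that both terms have mean square $O(\sqrt m\,\delta^2)$.

Let $\theta_{ij}$ be the angle between $\lambda_i$ and $-\lambda_j$. Then

$$p_{ij}:=\Pr(S_{ii}=S_{jj})=\theta_{ij}/\pi\le\sin(\theta_{ij}/2).$$

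Also $|\lambda_i+\lambda_j|^2=(\rho_i-\rho_j)^2+4\rho_i\rho_j\sin^2(\theta_{ij}/2)\ge w_{ij}\sin^2(\theta_{ij}/2)$. This and (6) give

$$p_{ij}\le\frac{|\lambda_i+\lambda_j|}{\sqrt{w_{ij}}},\qquad \omega^{(m)}_{ij}\le\sqrt{2mw_{ij}}\;|\lambda_i+\lambda_j|. \tag{9}$$

Define symmetric matrices by $Z_{ij}=J_{ij}p_{ij}$ and $Y_{ij}=J_{ij}\omega^{(m)}_{ij}$. Since $K_{ij}=J_{ij}(S_{ii}+S_{jj})/2$,

$$\mathbb E\|K\|_{(m)}^2=\operatorname{tr}(ZY)\le\sqrt{2m}\,\delta^2 .$$

For the second term of (8), let $\Phi=\sum_\alpha H_\alpha H_\alpha^T$, where $\alpha$ runs over the coordinates of $\varphi$. Take the commutator of $J^2=I$ twice with each coordinate and sum. This yields $\Phi=\frac12(YJ+JY)$, which commutes with $J$.

Next, $K^2=\frac12(JJ_0+J_0J)$ with $J_0=\frac12(J+SJS)$. We have $\mathbb EJ_0=Z$, and in particular $\|Z\|\le1$. It follows that

$$\mathbb E\|KH\|_F^2=\mathbb E\operatorname{tr}(K^2\Phi)=\operatorname{tr}(ZJ\Phi)=\tfrac12\operatorname{tr}(ZY)+\tfrac12\operatorname{tr}(ZJYJ).$$

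Write $Y=\rho Y'+Y'\rho$ with $Y'_{ij}=Y_{ij}/(\rho_i+\rho_j)$. By (9), $\|Y'\|_F\le\sqrt{2m}\,\delta$ and $\|Z\rho\|_F\le\delta$. By (4), $\|[\rho,J]\|_F\le\delta$. Hence $\|ZJ\rho\|_F\le2\delta$, and

$$|\operatorname{tr}(ZJYJ)|\le2\|ZJ\rho\|_F\|Y'\|_F\le4\sqrt{2m}\,\delta^2 .$$

Since $P=(I+J)/2$, we conclude that

$$\mathbb E\sum_{m=1,2,4,\dots}m^{-2/3}\|RPR^T\|_{(m)}^2\lesssim\delta^2\sum_{m=1,2,4,\dots}m^{-1/6}\lesssim\delta^2 .$$

Choose $g$ for which the sum is at most twice its mean. ∎

### A.4 Rotating a projection towards the diagonal

In this subsection, $P$ is an arbitrary projection on an arbitrary set of $n$ sites. Each step of Algorithm 1 clears the off-diagonal entries of one row and column by a plane rotation. The new projection is the kernel of the determinantal measure of $P$, conditioned on the presence or absence of the chosen site [13].

> **Algorithm 1: Random plane rotations**
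>
> **Data:** a projection $P$ and a number of rounds $T$.
>
> Set $R=I$ and repeat the following $nT$ times.
>
> 1. Draw a site $i$ uniformly. Put $e=e_i$, $p=P_{ii}$ and $q=1-p$. If $pq=0$, skip the rest of the step.
> 2. Put $z=(Pe-pe)/\sqrt{pq}$, which is a unit vector orthogonal to $e$.
> 3. Draw $(c,s)=(\sqrt p,\sqrt q)$ with probability $p$, and $(c,s)=(\sqrt q,-\sqrt p)$ with probability $q$.
> 4. Let $G$ satisfy $G^Te=ce+sz$ and $G^Tz=-se+cz$, and fix $\{e,z\}^\perp$ pointwise.
> 5. Set $P\leftarrow GPG^T$ and $R\leftarrow GR$.

The algorithm does not use the weight vectors, and so it controls all the seminorms at once.

**Lemma 3 (Cost of the rotations).** *For every projection $P$ and integer $T\ge1$, the output of Algorithm 1 satisfies*

*(i) $\mathbb E\|R\|_\varphi^2\le(19T)^2\|P\|_\varphi^2$ for every $\varphi$;*

*(ii) $\mathbb E\|RPR^T\|_{(\infty)}^2\le e^{-T}\|P\|_{(\infty)}^2$.*

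*Moreover, (iii) there is an orthogonal $R$ with $RPR^T$ diagonal and $\|R\|_{(\infty)}\lesssim\|P\|_{(\infty)}$.*

*Proof.* Consider one step, with $i$ fixed and $pq>0$. The plane spanned by $e,z$ is invariant under $P$, and $P$ acts on it as the projection onto $\sqrt p\,e+\sqrt q\,z$. The rotation $G$ takes this vector to $e$ with probability $p$ and to $z$ with probability $q$. The new projection is therefore

$$P'=P+\xi(ee^T-zz^T)-\sqrt{pq}\,(ez^T+ze^T), \tag{10}$$

where $\xi\in\{q,-p\}$ has mean zero.

Thus $\mathbb EP'_{jj}=P_{jj}$ for every $j$, and $P'_{ii}\in\{0,1\}$. Concavity and averaging over $i$ give

$$\mathbb E\,P'_{jj}(1-P'_{jj})\le(1-1/n)P_{jj}(1-P_{jj}).$$

Together with (7), this proves (ii).

For (i), it suffices to treat scalar $\varphi$, since both sides add over coordinates. Fix $i$ again. Put $\psi=\varphi-\varphi_iI$ and $b=\psi z$, so that $\psi e=0$. By (10),

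$$\operatorname{tr}(P'\psi P'\psi)=\operatorname{tr}(P\psi P\psi)-2\xi\,b^TPb+\xi^2(z^Tb)^2 .$$

Since $\|P\|_\varphi^2=2\operatorname{tr}(P\psi^2)-2\operatorname{tr}(P\psi P\psi)$, we obtain

$$\mathbb E\|P'\|_\varphi^2\le\|P\|_\varphi^2. \tag{11}$$

Now let $y=G^Tz-z=(c-1)z-se$. Then $(G^T-I)\psi=yb^T$, and so

$$\Xi:=G^T\varphi G-\varphi=yb^T+by^T+(z^Tb)\,yy^T. \tag{12}$$

The distribution of $(c,s)$ gives

$$0\le\mathbb E(1-c)\le2pq,\qquad |\mathbb Es|\le\sqrt{pq},\qquad \mathbb Es^2=2pq,\qquad |y|^2=2(1-c)\le2 .$$

We now attach the subscript $i$ to these objects and sum over the sites with $p_iq_i>0$. The vectors $\zeta_i=\sqrt{p_iq_i}\,z_i$ are columns of $P-\operatorname{diag}(P_{ii})$, a matrix of spectral norm at most one. Also

$$\sum_ip_iq_i|b_i|^2=\|P\|_\varphi^2 .$$

By (12), $\|\Xi_i\|_F\le4|y_i||b_i|$, and hence

$$\sum_i\mathbb E\|\Xi_i\|_F^2\le64\|P\|_\varphi^2. \tag{13}$$

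We next bound $\sum_i\mathbb E\Xi_i$. We have $\mathbb Ey_i/\sqrt{p_iq_i}=\alpha_i\zeta_i+\beta_ie_i$ with $|\alpha_i|\le2$ and $|\beta_i|\le1$. The matrix with these columns has spectral norm at most $3$. Therefore

$$\Big\|\sum_i(\mathbb Ey_i)b_i^T\Big\|_F\le3\|P\|_\varphi .$$

For the last term of (12), note that $yy^T\preceq2(1-c)^2zz^T+2s^2ee^T$. This gives

$$\sum_i\mathbb E\,y_iy_i^T\preceq4\sum_i\zeta_i\zeta_i^T+I\preceq5I .$$

For any $\Omega$ with $\|\Omega\|_F=1$, the Cauchy–Schwarz inequality now yields

$$\Big|\sum_i(z_i^Tb_i)\,\mathbb E\,y_i^T\Omega y_i\Big|\le\Big(\sum_i|b_i|^2\,\mathbb E|y_i|^2\Big)^{1/2}\Big(\sum_i\mathbb E|\Omega y_i|^2\Big)^{1/2}\le2\sqrt5\,\|P\|_\varphi .$$

Adding the three terms, we get

$$\Big\|\sum_i\mathbb E\,\Xi_i\Big\|_F\le11\|P\|_\varphi. \tag{14}$$

Each step adds $R^T\Xi R$ to the matrix $R^T\varphi R-\varphi$, whose Frobenius norm is $\|R\|_\varphi$. Split each increment into its conditional mean and a martingale difference. There are $nT$ steps, and each site is drawn with probability $1/n$.

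By (11), (14) and the triangle inequality, the sum of the conditional means has root mean square at most $11T\|P\|_\varphi$, where $P$ is now the initial projection. By (11), (13) and orthogonality, the sum of the martingale differences has root mean square at most $8\sqrt T\|P\|_\varphi$. This proves (i).

For (iii), let the algorithm run indefinitely. Each $P_{jj}$ is a martingale in $[0,1]$, so it stays fixed after reaching $0$ or $1$. Once every site has been drawn, the projection is diagonal and $R$ no longer changes. Apply (i) with $T=1$ to each round, and combine the rounds using (ii) and (5). This gives

$$\big(\mathbb E\|R\|_{(\infty)}^2\big)^{1/2}\le19\sum_{j\ge0}e^{-j/2}\|P\|_{(\infty)},$$

so a suitable outcome exists. ∎

### A.5 Constructing a localized basis

The bound in Lemma 3(i) grows with the number of rounds. To offset this growth, we run the algorithm on a smoothed version of $P$. Smoothing destroys the projection property, which we restore by duplicating the sites. An *isometry* below is a matrix with orthonormal columns.

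**Lemma 4 (One scale).** *There is an absolute constant $c_0\ge1$ with the following property. For every projection $P$ and all integers $m,T\ge1$, there is an isometry $X$, with rows indexed by two copies of the sites, such that*

$$\|X\|_{(1)}\le c_0\,\frac{T}{\sqrt m}\|P\|_{(m)},\qquad \|XPX^T\|_{(\infty)}\le c_0\big(e^{-T/2}\|P\|_{(\infty)}+T\|P\|_{(m)}\big).$$

*Proof.* Put $\alpha=\|P\|_{(m)}$ and $B_{ij}=\kappa_{ij}^{2m}P_{ij}$. For $x\in[0,1]$ we have $mx^m(1-x)\le1-x^m$ and $(1-x^m)^2\le1-x^m$. Taking $x=\kappa_{ij}^2$ and using (6), we get

$$\|B\|_{(1)}\le\alpha/\sqrt m,\qquad\|\rho(B-P)\|_F\le\alpha,\qquad\|[\rho,P]\|_F\le\alpha .$$

On the doubled set of sites, define the projection

$$\Psi(B)=\begin{bmatrix}\sin(\pi B/2)\\ \cos(\pi B/2)\end{bmatrix}\begin{bmatrix}\sin(\pi B/2)&\cos(\pi B/2)\end{bmatrix}.$$

Then $\Psi(P)=\operatorname{diag}(P,I-P)$. Each of the four blocks of $\Psi$ is a function $h$ with Lipschitz constant $\pi/2$. By (3),

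$$\|\rho(h(B)-h(P))\|_F\le\|\rho h(B)-h(P)\rho\|_F+\|[\rho,h(P)]\|_F\le\tfrac\pi2(2\alpha+\alpha).$$

Hence $\Theta=\Psi(B)-\Psi(P)$ satisfies $\|\rho\Theta\|_F\lesssim\alpha$. As a difference of projections, it also satisfies $\|\Theta\|\le1$.

Let $\Pi=\operatorname{diag}(I,0)$, and regard the diagonal matrix $\rho\Pi$ as a scalar function on the doubled sites. The estimates above, together with (5) and (7), give

$$\|\Psi(B)\|_{(1)}\lesssim\alpha/\sqrt m,\qquad\|\Psi(B)\|_{\rho\Pi}\lesssim\alpha,\qquad\|\Psi(B)\|_{(\infty)}\lesssim\|P\|_{(\infty)}+\alpha .$$

For the last two bounds we have written $\Psi(B)=\Psi(P)+\Theta$.

Run Algorithm 1 on $\Psi(B)$ for $T$ rounds. By Lemma 3 and Markov's inequality, with probability at least $1/2$ we have simultaneously

$$\|R\|_{(1)}\lesssim\frac{T\alpha}{\sqrt m},\qquad\|R\|_{\rho\Pi}\lesssim T\alpha,\qquad\|R\Psi(B)R^T\|_{(\infty)}\lesssim e^{-T/2}\|P\|_{(\infty)}+\alpha. \tag{15}$$

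Fix such an $R$, and let $X$ consist of its columns indexed by the first copy of the sites. The bound on $\|X\|_{(1)}$ follows.

For the other bound, write

$$XPX^T=(R\Pi R^T)\big(R\Psi(B)R^T-R\Theta R^T\big).$$

Both factors are projections. By (5) and (15), it suffices to bound $\|R\Pi R^T\|_{(\infty)}$ and $\|R\Theta R^T\|_{(\infty)}$ by $O(T\alpha)$. Note that $\|[\rho,R]\|_F\le\|R\|_{(1)}\lesssim T\alpha$ by (6). Since $\Pi$ is diagonal, (7) gives

$$\|R\Pi R^T\|_{(\infty)}\le\sqrt2\,\|\rho(R\Pi-\Pi R)\|_F=\sqrt2\,\big\|[\rho,R]\Pi-[\rho\Pi,R]\big\|_F\lesssim T\alpha .$$

Similarly,

$$\|R\Theta R^T\|_{(\infty)}\le\sqrt2\,\big\|[\rho,R]\Theta+R\rho\Theta\big\|_F\lesssim T\alpha .\qquad∎$$

We now pass from large $m$ to small $m$. The scales are spaced widely enough that the earlier isometries have little effect at the current scale.

**Lemma 5 (Localized basis).** *Let $\Delta>0$, and let $P$ be a projection with $\|P\|_{(m)}\le m^{1/3}\Delta$ for all $m\in\{1,2,4,\dots\}$. Then the range of $P$ has an orthonormal basis $U$, with columns indexed by copies of sites, such that $\|U\|_{(1)}\lesssim\Delta$.*

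*Proof.* Call an isometry $X$, with rows indexed by copies of sites, *$t$-good* if

$$\|X\|_{(1)}\le4c_0\Delta/t\qquad\text{and}\qquad\|XPX^T\|_{(\infty)}\le t^6\Delta .$$

Let $t_*$ be the least power of two that is at least $\max(8c_0,256)$. Suppose that $t\ge t_*$ is a power of two and that $X$ is $t^3$-good. We construct a $t$-good isometry.

Put $P'=XPX^T$, $m=t^{12}$ and $T=\lceil36\ln t\rceil$, so that $T\le t$. By (5) and (6),

$$\|P'\|_{(m)}\le\|P\|_{(m)}+2\sqrt m\,\|X\|_{(1)}\le t^4\Delta+8c_0t^3\Delta\le2t^4\Delta .$$

Let $X'$ be given by Lemma 4 applied to $P'$. Then

$$\|X'X\|_{(1)}\le\frac{2c_0\Delta}{t}+\frac{4c_0\Delta}{t^3}\le\frac{4c_0\Delta}t,$$

$$\|X'P'X'^T\|_{(\infty)}\le c_0\big(t^{-18}\cdot t^{18}\Delta+2t^5\Delta\big)\le t^6\Delta .$$

Thus $X'X$ is $t$-good.

The identity is $t_*^{3^j}$-good for sufficiently large $j$. Repeating the construction $j$ times gives a $t_*$-good isometry. Compose it with the orthogonal matrix from Lemma 3(iii). Since $t_*$ is an absolute constant and $\|\cdot\|_{(1)}\le\|\cdot\|_{(\infty)}$, we obtain an isometry $X$ such that $\|X\|_{(1)}\lesssim\Delta$ and $E=XPX^T$ is a diagonal projection.

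Let $U$ consist of the columns of $X^T$ indexed by the sites $a$ with $E_{aa}=1$. They lie in the range of $P$ because $X^TE=PX^T$. They are orthonormal because $EXX^TE=E$. There are $\operatorname{rank}P$ of them, and $\|U\|_{(1)}\le\|X\|_{(1)}$. ∎

### A.6 Recovering the second factor

The last lemma shows that a localized basis on one side yields suitable factors on the other.

**Lemma 6 (Second factor).** *In the setting of Lemma 1, let $U$ be an orthonormal basis of the range of $P$, with columns indexed by copies of sites. Let $\Lambda$ be the diagonal family formed by the weight vectors of these copies. Then there is a $V$ with orthonormal columns in the range of $Q$ such that*

$$\|DU-V\Lambda\|_F\le3\eta,\qquad\text{where }\ \eta=\|U\|_{(1)}+\delta/2 .$$

*Proof.* Put $Y_{ia}=\kappa_{ia}U_{ia}$, so that $\|Y\|\le1$. The definition of $\kappa$ gives $|\lambda_i-\kappa_{ia}\lambda_a|^2=\rho_i^2(1-\kappa_{ia}^2)$, and likewise with $i$ and $a$ exchanged. Hence

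$$\|DU-Y\Lambda\|_F^2+\|DY-U\Lambda\|_F^2=\|U\|_{(1)}^2 .$$

Let $Z=QY$. The family $DP-QD=PD-DQ=\frac12(JD+DJ)$ has Frobenius norm $\delta/2$. Therefore both

$$DU-Z\Lambda=(DP-QD)U+Q(DU-Y\Lambda)$$

and

$$DZ-U\Lambda=(DQ-PD)Y+P(DY-U\Lambda)$$

have Frobenius norm at most $\eta$. It follows that

$$(I-Z^TZ)\Lambda=Z^T(DU-Z\Lambda)-(DZ-U\Lambda)^TU$$

has Frobenius norm at most $2\eta$.

Since $\operatorname{rank}Q\ge\operatorname{rank}P$, there is a polar decomposition $Z=V|Z|$ in which $V$ has orthonormal columns in the range of $Q$. Then

$$(V-Z)\Lambda=V(I+|Z|)^{-1}(I-Z^TZ)\Lambda$$

also has Frobenius norm at most $2\eta$. The claim follows from the triangle inequality. ∎

*Proof of Lemma 1.* Take $R$ from Lemma 2. Lemma 5, applied to $RPR^T$ with $\Delta$ a constant multiple of $\delta$, gives an orthonormal basis $U'$ of its range with $\|U'\|_{(1)}\lesssim\delta$. Then $U=R^TU'$ is an orthonormal basis of the range of $P$, and $\|U\|_{(1)}\lesssim\delta$ by (5). Lemma 6 supplies $V$ and $\Lambda$. ∎

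*Remark.* For $\epsilon>0$, the proof of Theorem 1 is a randomized algorithm. One may replace zero weight vectors by vectors of length $\epsilon/\sqrt n$ and take $\Delta$ to be a constant multiple of $\epsilon$. Put $\ell=\log(2+\|M\|_F/\epsilon)$. Lemma 5 then starts from $\ln t=O(\ell)$, so it uses $O(n\ell)$ sites and $O(\ell)$ rounds per scale. Each random choice succeeds with constant probability, and success can be tested at the scales that are used. In real arithmetic, with matrix functions and the SVD as primitives, the expected cost is therefore polynomial in $n$, $L$ and $\ell$.
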